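# Blind Compressed Sensing with an Arbitrary Integer Encoder - Polynomial Time Recovery up to the Oracle Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of both factors of $\mathbf Y=\mathbf{AX}$, where $\mathbf A$ is an unknown $m\times n$ integer matrix and the columns of $\mathbf X$ have $k$ generic nonzeros on random supports. An oracle that is told $\mathbf A$ and the supports can decode only up to the sparsity $k^*(\mathbf A)$ at which random sets of columns become dependent. We show that a decoder which is told neither reaches $(1-\delta)k^*(\mathbf A)$ in polynomial time, for any fixed $\delta>0$, given polynomially many bits of each measurement. This holds for every encoder with no dependency among $\mathcal O(\log n)$ columns, with no sparsity, expansion or incoherence assumption. In particular, dense overcomplete integer dictionaries of full spark can be learned exactly at sparsity $(1-\delta)m$. The decoder uses $\mathcal O(\frac nk\log n)$ data vectors, within a factor $1+o(1)$ of the number needed for uniqueness. The main ingredient is a theorem about arbitrary matrices over any field: below the oracle threshold, the spans of a constant number of random column sets meet only in the span of their common columns.

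## 1 Introduction

A compressed sensing decoder is normally given the encoder that produced its input. Murray and Tanner [20] conjectured that, in combinatorial compressed sensing, the sparse code can be recovered without it. They confirmed this for their Permuted Striped Block (PSB) model, in which the encoder is a sparse binary expander and the nonzeros of each code have distinct subset sums. Only $\mathcal O(\frac nk\log^2 n)$ data vectors are needed, far fewer than the number $n$ of unknown columns.

Their result raises a broader question: which encoders can be decoded blind from so little data, and how much sparsity is lost by not knowing the encoder? We answer it for integer encoders and high precision data. Every such encoder without very short dependencies can be decoded blind, and to first order no sparsity is lost.

### 1.1 Data Model and Problem Definition

Let $\mathbf a_1,\dots,\mathbf a_n$ be the columns of $\mathbf A$, with $n\ge2$. A set $S\subseteq[n]$ is *dependent* if the columns it indexes are linearly dependent. The least size of a dependent set is $\mathrm{spark}(\mathbf A)$, taken to be $\infty$ if there is none. We write $\mathrm{Ber}(p)$ for a random subset of $[n]$ containing each index independently with probability $p$.

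**Definition 1 (Oracle threshold).** Let $\eta(p)$ be the probability that $\mathrm{Ber}(p)$ is dependent. Set
$$p^*:=\max\{p\in[0,1]:\eta(p)\le 1/2\},\qquad k^*(\mathbf A):=np^*.$$

A decoder that knows $\mathbf A$ and the support of $\mathbf x$ can solve for $\mathbf x$ exactly when that support is independent. Thus $k^*(\mathbf A)$ is the natural benchmark. A binomial variable with integer mean has that mean as a median, so
$$k^*(\mathbf A)\ge\min\{n,\mathrm{spark}(\mathbf A)-1\}.\tag{1.1}$$

**Definition 2.** A real vector $\mathbf x$ is *$(Q,\gamma)$-dissociated* if $|\langle\mathbf c,\mathbf x\rangle|\ge\gamma$ for every nonzero integer vector $\mathbf c$ with $\mathrm{supp}(\mathbf c)\subseteq\mathrm{supp}(\mathbf x)$ and $\|\mathbf c\|_\infty\le Q$.

The condition used in [20] is the case $Q=1$. For any $Q$, nonzeros with a joint density are almost surely $(Q,\gamma)$-dissociated for some $\gamma>0$. Section 4.3 quantifies $\gamma$.

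**Definition 3 (Integer encoder model).** Fix an integer $H\ge1$ and a rational $\xi>0$, and let $Q:=(2mH)^{m+1}$.

- $\mathbf A\in\mathbb Z^{m\times n}$ is a fixed matrix with entries of magnitude at most $H$. To remove the scaling ambiguity, each column is *normalized*: its entries have greatest common divisor one and its first nonzero is positive.
- The supports $S_1,S_2,\dots$ are independent, uniformly random $k$-subsets of $[n]$, where $k\ge1$.
- $\mathbf X=[\mathbf x_1\cdots\mathbf x_N]$, where $\mathbf x_i$ has support $S_i$ and is $(Q,2Q\xi)$-dissociated. The values are otherwise arbitrary and may depend on $\mathbf A$ and on all the supports.
- The decoder receives $H$, $\xi$ and a rational matrix $\tilde{\mathbf Y}$ whose entries are within $\xi$ of those of $\mathbf Y:=\mathbf{AX}$.

Running times are polynomial in $\log H$. After rescaling, the model therefore includes every encoder stored in fixed point arithmetic.

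**Definition 4.** The sets $S_1,\dots,S_N$ are *$r$-separating* if each $l\in[n]$ lies in at least $r$ of them and the intersection of all those containing $l$ is $\{l\}$. Let $N_r$ be the least $N$ for which this holds.

### 1.2 Motivation and Related Work

The problem can be approached from three directions.

- **Blind decoding.** The guarantee of [20] requires a binary encoder with $d$ ones per column in which any $s\le k$ columns touch more than $5ds/6$ rows. This forces $k<6m/(5d)$. For the standard random encoder with $d\geq3$ ones per column, the oracle threshold exceeds $0.91m$ (Corollary 1). Dense encoders lie outside the scope of that method.

- **Provable dictionary learning.** Table 1 lists polynomial time results. For overcomplete dictionaries they stop at a small fraction of $m$, and apart from [20] they use polynomially many samples. Identifying columns by intersecting the spans of supports is a classical idea in uniqueness proofs [2, 11, 14], which use very many samples. Novikov and White [23] turned it into an efficient algorithm under a restricted isometry assumption. In their setting any $2k$ columns are independent, so two spans meet only in the span of their shared columns. That property fails in the range we are after.

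- **Lattice methods and codes.** Recovering a hidden integer subspace from one vector in it is the orthogonal lattice step of the Nguyen–Stern attack on hidden subset sums [21]; see also [7, 22]. Our Lemma 1 is a version of this known step. Lattice reduction has also been used for regression with a known design [10]. With $\mathbf A$ known, locating a support by testing columns against a span is the Metzner–Kapturowski decoder [19]. Higher order MDS codes [6, 25] are special matrices whose column spans all intersect as generic ones do. Theorem 2 gives an average case property of this kind for every matrix.

| Authors | $\mathbf A$ | $k$ | $N$ | Recovery of $\mathbf A$ |
|---|---|---|---|---|
| Spielman et al [27], Błasiok–Nelson [5] | Square | $\mathcal O(\sqrt n)$ | $\mathcal O(n\log n)$ | Exact |
| Sun et al [29] | Square | $\mathcal O(n)$ | poly$(n)$ | Exact |
| Arora et al [4], Agarwal et al [1] | Incoherent | Below $\sqrt m$ | poly$(n)$ | Any accuracy |
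| Ma et al [18] | Well conditioned | $cm$, $c$ small | poly$(n)$ | Constant accuracy |
| Novikov–White [23] | Restricted isometry | $m/\mathrm{polylog}(m)$ | poly$(n)$ | Any accuracy |
| Murray–Tanner [20] | Binary expander | Below $6m/(5d)$ | $\mathcal O(\frac nk\log^2n)$ | Exact |
| Theorem 1 | Integer, spark $\ge C\ln n$ | $(1-\delta)k^*(\mathbf A)$ | $\mathcal O(\frac nk\log n)$ | Exact |

*Table 1: Polynomial time dictionary learning. The first five rows allow real dictionaries and make distributional assumptions on the nonzeros of $\mathbf X$, so they are not special cases of Theorem 1. Theorem 1 needs high precision data, which is unavoidable at its sample size (Section 4.3).*

### 1.3 Main Contributions

We give a deterministic algorithm, Span Intersection Factorization (SIF), and show that it is optimal to first order in both sparsity and sample size. Asymptotic statements refer to $n\to\infty$ with $\delta$ fixed.

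**Theorem 1.** *For every $\delta\in(0,1/2]$ there are an integer $r=\mathcal O(\delta^{-2}\log^2(1/\delta))$ and a constant $C$ such that the following hold in the integer encoder model whenever $\mathrm{spark}(\mathbf A)\ge C\ln n$.*

1. ***Recovery below the oracle threshold:*** *let $k\le(1-\delta)k^*(\mathbf A)$. With probability at least $1-1/n$, for every $N$ with $N_r\le N\le n^2$, SIF returns $\mathbf A$ exactly up to a permutation of its columns. Under the same permutation it returns every support exactly, and estimates with $\|\hat{\mathbf x}_i-\mathbf x_i\|_2\le(mH)^k\xi$. Its running time is $N^r$ times a fixed polynomial in the input length.*

2. ***Optimal sample complexity:*** *let $k\le(1-\delta)k^*(\mathbf A)$. With probability $1-o(1)$,*
$$N_r\le\Big\lceil\frac3\delta\,\frac nk\ln n\Big\rceil\qquad\text{and}\qquad N_r=(1+o(1))N_1.$$
*More precisely, $N_r=(1+o(1))\frac nk\ln n$ if $k=o(n)$, and $N_r=N_1$ if $k\ge n^{1-1/(2r)}$. For every $N<N_1$, the matrix $\mathbf Y$ also has a $k$-sparse factorization with an inequivalent integer encoder of spark at least $\mathrm{spark}(\mathbf A)-1$.*

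3. ***Optimal sparsity:*** *if $(1+\delta)k^*(\mathbf A)\le k\le n$, then each $S_i$ is dependent with probability at least $1/3$. In that event $\mathbf x_i$ is not determined even by $\mathbf A$, $S_i$ and the exact vector $\mathbf{Ax}_i$.*

When $k$ is proportional to $n$, as in [20], logarithmically many data vectors suffice. The factor $N^r$ is then polylogarithmic.

Section 2 describes SIF and reduces its correctness to a property of the supports. Section 3 establishes that property and proves Theorem 1. Section 4 computes thresholds for specific encoders and discusses precision. The proofs of the supporting lemmas are in the Appendix.

## 2 Algorithmic Ideas

We use the following notation.

- $\mathbf A_S$ is the submatrix with columns in $S$, and $V(S)$ is its column span.
- $V_i:=V(S_i)$, and $\tilde{\mathbf y}_i$ is the $i$th column of $\tilde{\mathbf Y}$.
- $\nu(S):=|S|-\dim V(S)$ is the nullity of $S$.
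- $K(S)$ is the union of the supports of all $\mathbf z\in\ker\mathbf A$ with $\mathrm{supp}(\mathbf z)\subseteq S$. It grows with $S$. If $S$ is dependent then $|K(S)|\ge\mathrm{spark}(\mathbf A)$.

### 2.1 The Span Intersection Factorization Algorithm (SIF)

The algorithm of [20] looks for repeated entries in a data vector. A repeated entry is the simplest integer relation among the entries, and SIF finds all of the relations. They determine $V_i$, but not the columns that span it. The columns are then isolated by intersecting spans.

**Algorithm 1** SIF$(\tilde{\mathbf Y},H,\xi,r)$

1. For each $i\in[N]$, compute $V_i$ from $\tilde{\mathbf y}_i$ by Lemma 1. Set $\mathcal L\leftarrow\emptyset$.
2. For each $I\subseteq[N]$ with $|I|=r$, set $U\leftarrow\bigcap_{i\in I}V_i$ and $F\leftarrow\{0\}$. While $F\ne U$:
   - (a) Set $W\leftarrow U$.
   - (b) For $j=1,\dots,N$: if $W\cap V_j\not\subseteq F$, set $W\leftarrow W\cap V_j$.
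   - (c) If $\dim W\neq1$, stop and report failure. Otherwise add the normalized generator of $W$ to the set $\mathcal L$, and set $F\leftarrow F+W$.
3. Let $\hat{\mathbf A}$ have the elements of $\mathcal L$ as its columns.
4. For each $i$, obtain $\hat{\mathbf x}_i$ by a least squares fit of $\tilde{\mathbf y}_i$ on the columns of $\hat{\mathbf A}$ that lie in $V_i$. Return $(\hat{\mathbf A},\hat{\mathbf X})$.

### 2.2 Background on Lattice Reduction

Given a rational basis of a lattice of rank $m$, the LLL algorithm computes in polynomial time a basis $\mathbf b_1,\dots,\mathbf b_m$ with the following property [17, Proposition 1.12]. If the lattice contains $t$ linearly independent vectors of norm at most $D$, then $\|\mathbf b_j\|_2\le2^{(m-1)/2}D$ for all $j\le t$.

**Lemma 1 (One data vector reveals its span).** *In the integer encoder model, if $S_i$ is independent then $V_i$ can be computed from $\tilde{\mathbf y}_i$, $H$ and $\xi$ in polynomial time.*

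The proof is in Appendix A.1.

### 2.3 Transversality and accuracy of Algorithm 1

If $k>m/2$, any two spans intersect in dimension at least $2k-m$, whether or not the supports share a column. An intersection may therefore contain directions unrelated to any shared column. The next definition rules these out.

**Definition 5.** Sets $S_1,\dots,S_r$ are *transversal* if, whenever $\mathrm{supp}(\mathbf z_i)\subseteq S_i$ for all $i$ and $\mathbf{Az}_1=\dots=\mathbf{Az}_r$, we have $\mathbf z_1=\dots=\mathbf z_r$.

Transversal sets satisfy $\bigcap_iV(S_i)=V(\bigcap_iS_i)$. They remain transversal when replaced by subsets.

**Lemma 2 (Correctness of SIF).** *Let $r\ge2$. Suppose that $S_1,\dots,S_N$ are $r$-separating and that every $r$ of them are transversal. Then the output and running time of SIF are as in statement 1 of Theorem 1.*

The proof is in Appendix A.2.

## 3 Theoretical Guarantees

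### 3.1 Random supports are transversal

Since $N$ may be polynomial in $n$, SIF is efficient only if $r$ is bounded independently of the dimensions and of the matrix. The following theorem provides such a bound. For $\delta\in(0,1/2]$ define
$$g:=\Big\lceil\frac2\delta\ln\frac{48}\delta\Big\rceil,\qquad M:=\Big\lceil\frac5\delta\ln(192g)\Big\rceil,\qquad r(\delta):=6gM.\tag{3.1}$$

**Theorem 2.** *Let $\mathbf A$ be any matrix over any field, let $p\in(0,1]$ and let $0<\rho\le(1-\delta)p$. With $r=r(\delta)$, the probability that $r$ independent $\mathrm{Ber}(\rho)$ sets are not transversal is at most $r2^r\eta(p)$.*

Some dependence on $\delta$ is necessary, since $r$ subspaces of dimension $(1-\delta)m$ meet in dimension at least $(1-r\delta)m$.

The idea of the proof is as follows. Suppose a vector has a representation on each of the $r$ sets. A small group of these representations confines it to the span of a set $T$ made up of dependencies. The remaining representations have total support much larger than $|T|$. For a fixed $T$ this is exponentially unlikely in $|T|$, at a rate that grows with $r$. The expected number of candidates $T$ is also exponential in $|T|$, but at a rate that depends on neither $r$ nor $n$.

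### 3.2 Key supporting Lemmas

We use Harris' inequality [13]: increasing functions of independent bits have nonnegative covariance. It implies that conditioning independent bits on a decreasing event yields a stochastically smaller law. By Strassen's theorem [28], the two laws can then be coupled monotonically.

The first lemma is an exponential moment form of the sampling lemma of Karger, Klein and Tarjan [16].

**Lemma 3 (Random deletion leaves a small support).** *Let $\mathcal C$ be a subspace of a finite dimensional coordinate space. Let $0<\epsilon<1$, $\kappa>1$ and $\lambda:=(1-\epsilon/\kappa)/(1-\epsilon)$. Delete each coordinate independently with probability $\epsilon$, and let $\mathcal C'$ consist of the vectors of $\mathcal C$ that vanish on all deleted coordinates. If $w$ is the size of the union of the supports of the vectors in $\mathcal C'$, then*
$$\mathbb E\,\lambda^w\le\kappa^{\dim\mathcal C}.$$

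The proof is in Appendix A.3.

**Lemma 4 (Dependencies below the threshold).**

1. *If $\eta(p)\le1/2$ and $q\le p/48$, then $\mathbb E\,2^{|K(\mathrm{Ber}(q))|}\le1+\eta(p)$.*
2. *For $0<\epsilon<1$, we have $\eta((1-\epsilon)^2p^*)\le2(1+\epsilon^2/4)^{-\mathrm{spark}(\mathbf A)}$.*

The proof, in Appendix A.4, uses a differential inequality from percolation theory [12]; see [3] for a related concentration bound. The first statement is akin to Samorodnitsky's bound on the weight distribution of binary erasure codes [26]. The second is a sharp threshold estimate of the type proved by Tillich and Zémor [30].

**Lemma 5 (Time to separate).** *Fix $r$ and $\delta$, and let $1\le k\le(1-\delta)n$. The following hold with probability $1-o(1)$.*

1. *$N_r\le\lceil\frac3\delta\frac nk\ln n\rceil$.*
2. *If $k=o(n)$, then $N_1$ and $N_r$ are both $(1+o(1))\frac nk\ln n$.*
3. *If $k\ge n^{1-1/(2r)}$, then $N_r=N_1$.*

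The proof is in Appendix A.5.

### 3.3 Proof of Theorem 2

*Proof.* Write $\eta:=\eta(p)$. We may assume $\eta\le1/2$, since the bound is trivial otherwise. Let $S_1,\dots,S_r$ be the random sets.

**Step 1: indices shared by many sets are rare.** Put $\beta:=1-\delta/2$, and let $J$ be the set of indices lying in more than $\beta r$ of the $S_i$. For $G\subseteq[r]$ with $|G|=g$ define
$$Z_G:=J\cup\bigcap_{i\in G}S_i,\qquad B_G:=\bigcup_{i\in G}S_i.$$
Whether $l$ belongs to these sets depends only on which $S_i$ contain $l$. The memberships of different indices are therefore independent and identically distributed.

An index lies in $\bigcap_{i\in G}S_i$ with probability $\rho^g\le pe^{-\delta g}$. If $t$ is the number of sets containing $l$, then
$$\mathbb P(l\in J)\le\frac{\mathbb E[t\,\mathbf 1\{t>\beta r\}]}{\beta r}=\frac\rho\beta\,\mathbb P\Big(\mathrm{Bin}(r-1,1-\rho)<\frac{\delta r}2\Big)\le pe^{-\delta^2r/8}.$$
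The last step uses Hoeffding's inequality, the mean being at least $\delta(r-1)\ge3\delta r/4$. By (3.1), $\delta^2r/8\ge\delta g$ and $e^{-\delta g}\le(\delta/48)^2$. Hence
$$\mathbb P(l\in Z_G)\le2p(\delta/48)^2\le\delta p/96.\tag{3.2}$$

**Step 2: a failure of transversality has a small witness.** Call $T$ a *$G$-candidate* if
$$\emptyset\ne T\subseteq B_G\setminus Z_G\qquad\text{and}\qquad T\subseteq K(Z_G\cup T).$$
We claim that if $S_1,\dots,S_r$ are not transversal, then for some $G$ one of the following events occurs.

- $\mathcal D_G$: the set $Z_G\cup S_j$ is dependent for some $j\in[r]$.
- $\mathcal E_G$: there are a $G$-candidate $T$, a vector $\mathbf v\in V(T)$ and vectors $\mathbf u_j$, $j\notin G$, such that
$$\mathrm{supp}(\mathbf u_j)\subseteq S_j\setminus Z_G,\qquad\mathbf{Au}_j-\mathbf v\in V(Z_G),\qquad\sum_{j\notin G}|\mathrm{supp}(\mathbf u_j)|\ge M|T|.\tag{3.3}$$

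To prove the claim, take vectors $\mathbf z_i$ supported on $S_i$, not all equal, with a common image under $\mathbf A$. Let $T_i:=\mathrm{supp}(\mathbf z_i)\setminus J$ and $s:=\sum_i|T_i|$.

Choose $G$ uniformly among the $g$-subsets of $[r]$. The mean of $\sum_{i\in G}|T_i|$ is $gs/r=s/(6M)$. An index outside $J$ lies in $Z_G$ with probability at most $\beta^g\le e^{-\delta g/2}\le1/12$, so the mean of $\sum_{j}|T_j\cap Z_G|$ is at most $s/12$. By Markov's inequality, some $G$ satisfies both
$$\sum_{i\in G}|T_i|\le\frac s{2M}\qquad\text{and}\qquad\sum_{j=1}^r|T_j\cap Z_G|\le\frac s4.$$
Fix this $G$ and let $T:=\bigcup_{i\in G}T_i\setminus Z_G$. For $i\in G$, the vector $\mathbf z_i$ is supported on $Z_G\cup T$.

Suppose first that $T=\emptyset$. Pick $i\in G$ and $j\in[r]$ with $\mathbf z_j\ne\mathbf z_i$. Their difference is a nonzero kernel vector supported on $Z_G\cup S_j$, so $\mathcal D_G$ occurs.

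Now suppose that $T\ne\emptyset$, and let $l\in T$. Then $l\in\mathrm{supp}(\mathbf z_i)$ for some $i\in G$. Since $l\notin Z_G$, we also have $l\notin S_{i'}$ for some $i'\in G$. The kernel vector $\mathbf z_i-\mathbf z_{i'}$ is supported on $Z_G\cup T$ and is nonzero at $l$. Thus $T$ is a $G$-candidate.

Let $\mathbf v$ be the image under $\mathbf A$ of the restriction to $T$ of any one $\mathbf z_i$ with $i\in G$. Let $\mathbf u_j$ be the restriction of $\mathbf z_j$ to the complement of $Z_G$. The first two conditions in (3.3) hold by construction, and
$$\sum_{j\notin G}|\mathrm{supp}(\mathbf u_j)|\ge s-\frac s{2M}-\frac s4\ge\frac s2\ge M|T|.$$
So $\mathcal E_G$ occurs, and the claim follows.

For the rest of the proof $G$ is a fixed set. By (3.2), $Z_G\cup S_j$ is a Bernoulli set of density at most $\rho+\delta p/96\le p$. Therefore
$$\mathbb P(\mathcal D_G)\le r\eta.\tag{3.4}$$

**Step 3: a fixed candidate is rarely a witness.** Let $\mathcal F$ be the $\sigma$-algebra generated by $J$ and $(S_i)_{i\in G}$. It determines $Z_G$, $B_G$ and the family of $G$-candidates.

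Given $\mathcal F$, the vectors $(\mathbf 1\{l\in S_j\})_{j\notin G}$ are independent for different $l$. For $l\notin J$, the law of this vector is that of independent bits of mean $\rho$, conditioned on an upper bound for their sum. That condition is a decreasing event. Hence, on an enlarged probability space, there are mutually independent $\mathrm{Ber}(\rho)$ sets $\tilde S_j$, $j\notin G$, which are independent of $\mathcal F$ and satisfy
$$S_j\setminus J\subseteq\tilde S_j.$$

Enlarging the space again, we may regard $\tilde S_j$ as obtained from a $\mathrm{Ber}(\rho/\beta)$ set $S_j'$ by deleting each element with probability $\delta/2$. The sets $S_j'$ and the deletions are independent of one another and of $\mathcal F$. Since $\rho/\beta\le(1-\delta/2)p$, (3.2) shows that $Z_G\cup S_j'$ is a Bernoulli set of density at most $p$. So, outside an event of probability at most $(r-g)\eta$, none of the sets $Z_G\cup S_j'$ is dependent.

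Condition on $\mathcal F$ and on sets $S_j'$ with this property. For a $G$-candidate $T$, let $\mathcal C_T$ be the space of tuples $(\mathbf u_j)_{j\notin G}$ such that $\mathbf u_j$ is supported on $S_j'\setminus Z_G$ and, for some $\mathbf v\in V(T)$,
$$\mathbf{Au}_j-\mathbf v\in V(Z_G)\qquad\text{for all }j\notin G.$$
If $\mathbf v=0$, then every $\mathbf u_j=0$, because the columns in $Z_G\cup S_j'$ are independent. Hence $\mathbf v$ determines the tuple, and $\dim\mathcal C_T\le|T|$.

A tuple satisfying (3.3) belongs to $\mathcal C_T$, vanishes on every deleted coordinate, and has at least $M|T|$ nonzeros. Apply Lemma 3 with $\epsilon=\delta/2$ and $\kappa=2$, for which $\lambda\ge1+\delta/4\ge e^{\delta/5}$. By Markov's inequality, the conditional probability that such a tuple exists is at most
$$\big(2e^{-\delta M/5}\big)^{|T|}\le\theta^{|T|},\qquad\theta:=\frac1{96g}.$$
A union bound gives
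$$\mathbb P(\mathcal E_G)\le(r-g)\eta+\mathbb E\sum_{T\ G\text{-candidate}}\theta^{|T|}.\tag{3.5}$$

**Step 4: counting candidates.** Form $B'$ by keeping each element of $B_G$ independently with probability $\theta$. The expectation in (3.5) equals the expected number of $G$-candidates contained in $B'$. Each of these is a nonempty subset of $K(Z_G\cup B')$. Moreover, $Z_G\cup B'$ is a Bernoulli set of density at most
$$\delta p/96+\theta g\rho\le p/48.$$
By statement 1 of Lemma 4,
$$\mathbb E\sum_{T\ G\text{-candidate}}\theta^{|T|}\le\mathbb E\big[2^{|K(Z_G\cup B')|}-1\big]\le\eta.$$
With (3.4) and (3.5), this gives $\mathbb P(\mathcal D_G\cup\mathcal E_G)\le2r\eta$. Summing over the $\binom rg\le2^{r-1}$ choices of $G$ completes the proof. □

### 3.4 Proof of Theorem 1

*Proof.* Take $r:=r(\delta/2)$ and $C:=768r/\delta^2$. Write $\sigma:=\mathrm{spark}(\mathbf A)$.

*Statement 1.* Let $p:=(1-\delta/2)p^*$ and $\rho:=k/n$. Then $\rho\le(1-\delta/2)p$ and $p\le(1-\delta/4)^2p^*$. By statement 2 of Lemma 4,
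$$\eta(p)\le2(1+\delta^2/64)^{-\sigma}\le2e^{-\delta^2\sigma/128}\le2n^{-6r}.$$

A $\mathrm{Ber}(\rho)$ set has at least $k$ elements with probability at least $1/2$. Given this event, a uniformly chosen $k$-subset of it is a uniform $k$-subset of $[n]$. Transversality passes to subsets. So Theorem 2, applied with $\delta/2$, shows that any $r$ given supports fail to be transversal with probability at most $2^r\cdot r2^r\eta(p)$.

Since $2r4^r\le n^{3r}$, the probability that this happens for some $r$ of $S_1,\dots,S_{n^2}$ is at most $n^{2r}n^{3r}n^{-6r}\le1/n$. Outside this event, Lemma 2 applies for every $N$ with $N_r\le N\le n^2$.

*Statement 2.* The estimates for $N_r$ follow from Lemma 5. Its last two cases together cover all $k$, since $k<n^{1-1/(2r)}$ implies $k=o(n)$.

If $N<N_1$, there are $l\ne h$ such that every $S_i$ with $i\le N$ that contains $l$ also contains $h$. Replace $\mathbf a_l$ by $\mathbf a_l+\mathbf a_h$, and subtract row $l$ of $\mathbf X$ from row $h$. The product is unchanged, and the $i$th code is still supported within $S_i$. As $\sigma>3$, the new column is parallel to no column of $\mathbf A$. A nonzero kernel vector $\mathbf z$ of the new encoder gives the nonzero kernel vector $\mathbf z+z_l\mathbf e_h$ of $\mathbf A$, so the new spark is at least $\sigma-1$.

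*Statement 3.* Here $p^*<1$, so $\eta(p^*)=1/2$ by continuity. By (1.1), $k^*\ge\sigma-1\ge6/\delta^2$. Dependence is preserved under adding columns, so Chernoff's bound gives
$$\frac12\le\mathbb P(S_i\text{ dependent})+\mathbb P(\mathrm{Bin}(n,p^*)>k)\le\mathbb P(S_i\text{ dependent})+e^{-\delta^2k^*/3}.$$
The last term is below $1/6$. If $S_i$ is dependent, a whole line of vectors supported within $S_i$ has image $\mathbf{Ax}_i$. □

The spark condition enters statement 1 only through the bound on $\eta(p)$. That statement therefore also holds for any encoder with $\eta(p)\le2n^{-6r}$ at some $p$ satisfying $k\le(1-\delta/2)pn$.

## 4 Explicit thresholds, variants and precision

### 4.1 Thresholds for standard encoders

We use the threshold theorem for random XORSAT [8, 9], [24, Section 7]. Consider $\lfloor cm\rfloor$ random equations over $\mathbb F_2$ in $m$ variables, each involving $d\ge3$ variables and having a uniform right hand side. There is a constant $c_d$ for which the following hold with probability $1-o(1)$. If $c<c_d$, the system is satisfiable. If $c>c_d$, it has a subsystem, its 2-core, with more equations than variables. Numerically, $c_3\approx0.918$, $c_4\approx0.977$ and $c_5\approx0.992$.

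**Corollary 1.** *Fix $\delta>0$. In each of the following cases, SIF with a suitable constant $r$ recovers $\mathbf A$ and $\mathbf X$ as in Theorem 1, in polynomial time, from $\mathcal O(\frac nk\log n)$ data vectors, with probability $1-o(1)$.*

1. *$\mathbf A$ is any integer matrix with $n>m$ whose every $m$ columns are independent, $\log n=o(m)$, and $k\le(1-\delta)m$.*
2. *$\mathbf A$ has independent uniform $\pm1$ entries before normalization, $n>m$, $\log^2n=o(m)$, and $k\le(1-\delta)m$.*
3. *$\mathbf A$ has independent uniform binary columns with $d\ge3$ ones, $d$ and $n/m>1$ are fixed, and $k\le(1-\delta)c_dm$.*

*The constants $1$ and $c_d$ cannot be increased, even for a decoder that knows $\mathbf A$ and the supports.*

The proof is in Appendix A.6.

Theorem 1 also covers the encoders in the main theorem of [20]. A minimal dependent set of $s$ binary columns of weight $d$ covers each row it touches at least twice, so it touches at most $ds/2$ rows. The expansion assumed in [20] excludes this for $s\le5k/3$. By (1.1), their sparsity therefore satisfies $k\le\frac23k^*(\mathbf A)$ once $k\ge4$. For generic nonzeros, the second logarithm in their sample bound, which they expected to be necessary, can thus be removed.

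### 4.2 Arbitrary supports and real dictionaries

At half the spark, the supports need not be random.

**Corollary 2.** *Let $k\ge2$ and $\mathrm{spark}(\mathbf A)>2k$, and let the supports in Definition 3 be arbitrary $k$-sets. If they are $1$-separating, SIF with $r=2$ recovers the factors. Otherwise the factorization is not unique.*

*Proof.* The union of any two supports is independent, so any two are transversal. Since $k\ge2$, a $1$-separating family is $2$-separating, and Lemma 2 applies. The converse is the construction in the proof of statement 2 of Theorem 1. □

Integrality is needed only to obtain a span from a single vector. In the multiple measurement setting, each support comes with a block of data vectors spanning $V_i$, and integrality can be dropped.

**Corollary 3.** *Let $\mathbf A$ be any real or complex matrix with $\mathrm{spark}(\mathbf A)\ge C\ln n$, and let $k\le(1-\delta)k^*(\mathbf A)$. Suppose that spanning sets of $V_1,\dots,V_N$ are given, for $N=\lceil\frac3\delta\frac nk\ln n\rceil$ random supports. With probability $1-o(1)$, the columns of $\mathbf A$ can be found, up to order and scale, in polynomially many exact arithmetic operations.*

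*Proof.* Run step 2 of SIF. Theorem 2, Lemmas 4 and 5, and the analysis of that step in Appendix A.2 are valid over any field. □

### 4.3 Precision

Polynomially many bits suffice. Suppose that each nonzero of $\mathbf x_i$ has density at most $\phi\geq1$, conditionally on $S_i$ and on the other entries of $\mathbf x_i$. Arbitrary values with small independent uniform or Gaussian perturbations have this property. A union bound over $\mathbf c$ shows that $\mathbf x_i$ fails to be $(Q,2Q\xi)$-dissociated with probability at most $(2Q+1)^k\,4Q\xi\phi$. For
$$\xi\le(3Q)^{-(k+1)}/(2\phi n^3),$$
all of the first $n^2$ codes are therefore dissociated with probability at least $1-1/n$. This requires $\mathcal O(km\log(2mH)+\log(\phi n))$ bits after the binary point.

Polynomially many bits are also necessary at this sample size. Let $\mathbf A$ be a uniform normalized sign matrix, and suppose that a decoder sees only $b$ bits for each entry of $\mathbf Y$. There are $2^{bmN}$ possible inputs, and each output is correct for at most $n!$ of the $2^{(m-1)n}$ encoders. Success with probability $1/2$ therefore requires
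$$bmN\ge n(m-1-\log_2n)-1.$$
If $\log n=o(m)$ and $N=\mathcal O(\frac nk\log n)$, this gives $b=\Omega(k/\log n)$.

## 5 Conclusions and future extensions

For integer encoders and generic high precision codes, knowing the encoder does not change the sparsity threshold to first order. A blind decoder reaches that threshold in polynomial time, from asymptotically the fewest data vectors that determine the factors. Three questions remain open.

- **The dependence on $\delta$:** Theorem 2 uses about $\delta^{-2}$ sets, while dimension counting requires only $\delta^{-1}$. We also do not know whether the enumeration of $r$-tuples can be avoided.
- **Precision against sample size:** there is a gap between the two bounds in Section 4.3. It is also natural to ask whether more data vectors can replace precision near the oracle threshold.
- **Known alphabets:** the lower bound $N_1$ concerns decoders for general integer encoders, because the competing encoder has entries as large as $2H$. When $k=o(n)$, the first order bound $\frac nk\ln n$ comes from unused columns and so holds regardless of the alphabet. When $k$ is proportional to $n$, knowing a small alphabet may improve the constant.

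## A Proofs deferred to Appendix

### A.1 Proof of Lemma 1 - one data vector reveals its span

*Proof.* We drop the index $i$, and set $\mathbf y:=\mathbf{Ax}$ and $R:=(2mH)^m$. Apply LLL to the rank $m$ lattice
$$\big\{(\mathbf u,\ \langle\mathbf u,\tilde{\mathbf y}\rangle/\xi):\mathbf u\in\mathbb Z^m\big\}.$$
Keep the basis vectors of norm at most $R$. We show that their components $\mathbf u$ span $V(S)^\perp$.

Any lattice vector of norm at most $R$ has $\|\mathbf u\|_2\le R$ and $|\langle\mathbf u,\tilde{\mathbf y}\rangle|\le R\xi$. The integer vector $\mathbf c:=\mathbf A_S^T\mathbf u$ then satisfies $\|\mathbf c\|_\infty\le\sqrt mHR\le Q$ and
$$|\langle\mathbf c,\mathbf x_S\rangle|=|\langle\mathbf u,\mathbf y\rangle|\le(1+\sqrt m)R\xi\le Q\xi.$$
Dissociation forces $\mathbf c=0$, so $\mathbf u\in V(S)^\perp$. This settles the case $k=m$.

If $k<m$, Cramer's rule gives $m-k$ independent integer vectors in $V(S)^\perp$. Each has at most $k+1$ nonzeros, all of which are, up to sign, $k\times k$ minors of $\mathbf A_S$. By Hadamard's inequality their norms are at most $(mH)^m$. For such a vector $\mathbf u$,
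$$|\langle\mathbf u,\tilde{\mathbf y}\rangle|=|\langle\mathbf u,\tilde{\mathbf y}-\mathbf y\rangle|\le\sqrt m\,\xi\|\mathbf u\|_2,$$
so the corresponding lattice vector has norm at most $\sqrt{m+1}(mH)^m$. The first $m-k$ reduced basis vectors therefore have norm at most $2^{(m-1)/2}\sqrt{m+1}(mH)^m\le R$. They are kept, and their components $\mathbf u$ are independent. □

### A.2 Proof of Lemma 2 - correctness of SIF

*Proof.* We first draw three consequences of the hypotheses.

(i) *Each $S_i$ is independent.* Apply transversality to a kernel vector supported on $S_i$ and the zero vector on $r-1$ other supports. Step 1 is therefore correct, by Lemma 1.

(ii) *If $|I|\ge r$, then $\bigcap_{i\in I}V_i=V(\bigcap_{i\in I}S_i)$.* Represent a vector of the left side on each $S_i$. Any two indices of $I$ lie in a common $r$-subset of $I$, so all the representations coincide. The reverse inclusion is clear.

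(iii) *We have $\mathbf a_l\in V_i$ if and only if $l\in S_i$.* Suppose that $\mathbf a_l=\mathbf{Az}$ with $\mathbf z$ supported on $S_i$. At least $r-1$ other supports contain $l$. Using $\mathbf e_l$ on each of them, transversality gives $\mathbf z=\mathbf e_l$.

Fix $I$ in step 2 and let $S_I:=\bigcap_{i\in I}S_i$, so that $U=V(S_I)$. Suppose that a pass of the while loop begins with $F=V(P)$ for some $P\subsetneq S_I$, as the first pass does. By (ii), step (b) ends with $W=V(T)$ for some $T\subseteq S_I$. It preserves the property $W\not\subseteq F$, so there is an $l\in T\setminus P$. Since $S_I$ is independent, $\mathbf a_l\notin F$.

The space $W$ only shrinks during the pass, so it contains $\mathbf a_l$ throughout. Hence the test in (b) succeeds for every $j$ with $l\in S_j$. By (ii) and separation,
$$W\subseteq\bigcap_{j:\,l\in S_j}V_j=V(\{l\}).$$
The pass thus outputs $\mathbf a_l$ and adds $l$ to $P$. By induction, the loop outputs exactly the columns indexed by $S_I$. Every $l$ belongs to some $S_I$, so $\mathcal L$ is the set of columns of $\mathbf A$. These columns are distinct, by (iii) and separation.

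By (iii), step 4 uses the correct supports. The integer $\det(\mathbf A_{S_i}^T\mathbf A_{S_i})$ is at least one, and every singular value of $\mathbf A_{S_i}$ is at most $mH$. The least singular value is therefore at least $(mH)^{-(k-1)}$. The least squares error is at most $\sqrt m\,\xi(mH)^{k-1}\le(mH)^k\xi$.

Finally, each $I$ requires $\mathcal O(mN)$ operations on subspaces. Every intersection that occurs is the kernel of an integer matrix whose rows have norm at most $(2mH)^m$, and $F$ is spanned by columns of $\mathbf A$. Each operation thus takes polynomial time by exact linear algebra. □

### A.3 Proof of Lemma 3 - random deletion leaves a small support

*Proof.* Reveal the deletions one coordinate at a time. Maintain the subspace of $\mathcal C$ that vanishes on the coordinates deleted so far, and let $D$ be its dimension. Call a coordinate *active* if this subspace does not vanish identically on it at the moment it is reached. Let $t$ count the active coordinates that have been retained.

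At an inactive coordinate neither $t$ nor $D$ changes. At an active one, $D$ drops by one with probability $\epsilon$, and otherwise $t$ increases by one. Since $\epsilon/\kappa+(1-\epsilon)\lambda=1$, the process $\lambda^t\kappa^D$ is a martingale with initial value $\kappa^{\dim\mathcal C}$.

Every coordinate in the support of $\mathcal C'$ was active and retained, so $w\le t$ at the end. The result follows because $\lambda>1$ and $\kappa^D\ge1$. □

### A.4 Proof of Lemma 4 - dependencies below the threshold

*Proof.* Suppose that $\eta(p)\le1/2$. Fix $j\ge1$. For $0<t<p$ let $S\sim\mathrm{Ber}(t)$, and put
$$\chi:=\mathbf 1\{\nu(S)\ge j\},\qquad f_j(t):=\mathbb E\chi,\qquad h:=\max\{j-\nu(S),0\}.$$
Differentiating the product measure gives $t(1-t)f_j'(t)=\mathrm{Cov}(|S|,\chi)$. Both $\chi$ and $|S|+h=\max\{|S|,\dim V(S)+j\}$ are increasing in $S$, and $h\chi=0$. Harris' inequality therefore yields
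$$\mathrm{Cov}(|S|,\chi)\ge-\mathrm{Cov}(h,\chi)=f_j(t)\,\mathbb Eh\ge j(1-\eta(t))f_j(t)\ge\tfrac j2f_j(t).$$
Hence $t^{-j/2}f_j(t)$ is nondecreasing on $(0,p]$. For any $\kappa>1$ it follows that $f_j(\kappa^{-4}p)\le\kappa^{-2j}\eta(p)$. So for $S\sim\mathrm{Ber}(\kappa^{-4}p)$,
$$\mathbb E\,\kappa^{\nu(S)}=1+\sum_{j\ge1}(\kappa^j-\kappa^{j-1})f_j(\kappa^{-4}p)\le1+\eta(p)/\kappa.$$

Now delete each element of $S$ with probability $\epsilon$, and apply Lemma 3 to $\ker\mathbf A_S$, which has dimension $\nu(S)$. Since $K$ is monotone, we obtain
$$\mathbb E\,\lambda^{|K(\mathrm{Ber}(q))|}\le1+\eta(p)\qquad\text{for all }q\le(1-\epsilon)\kappa^{-4}p.$$

For statement 1, take $\kappa=2$ and $\epsilon=2/3$, so that $\lambda=2$. For statement 2, take $p=p^*$ and $\kappa=(1-\epsilon)^{-1/4}$. Then
$$\lambda-1=\frac{\epsilon(1-1/\kappa)}{1-\epsilon}\ge\frac{\epsilon^2}4.$$
A dependent set has $|K(S)|\ge\mathrm{spark}(\mathbf A)$, so Markov's inequality completes the proof. □

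### A.5 Proof of Lemma 5 - time to separate

*Proof.* Let $\rho:=k/n$. The number of the first $N$ supports that contain $l$ is binomial with mean $\mu=N\rho$. For $0<t<\mu$, it is at most $t$ with probability at most $e^{-\mu}(e\mu/t)^t$, a bound that decreases in $\mu$.

*Statement 1.* Let $N=\lceil3\ln n/(\delta\rho)\rceil$. For $l\ne h$, a support contains $l$ but not $h$ with probability at least $\rho(1-\rho)\ge\delta\rho$. So with probability at least $1-1/n$, every ordered pair is separated by some support. As $\mu\ge3\ln n$, a given index is used fewer than $r$ times with probability at most $n^{-3+o(1)}$. A union bound finishes the argument.

*Statement 2.* Fix $\epsilon\in(0,1)$ and let $N=\lceil(1+\epsilon)\ln n/\rho\rceil$. Choose $c\in(0,1)$ with $c\ln(e(1+\epsilon)/c)\le\epsilon/2$. With probability at least $1-n^{-\epsilon/2}$, every index is used more than $c\ln n$ times. Given which supports contain $l$, each of them contains $h$ independently with probability at most $\rho$. Since $n^2\rho^{c\ln n}\to0$, we have $N_r\le N$ with probability $1-o(1)$.

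For $N=\lfloor(1-\epsilon)\ln n/\rho\rfloor$, the number of unused indices has mean $n(1-\rho)^N\ge n^{\epsilon-o(1)}$. The events that two given indices are unused are negatively correlated, so the variance is at most the mean. By Chebyshev's inequality, $N_1>N$ with probability $1-o(1)$. As $N_1\le N_r$, the statement follows.

*Statement 3.* Take the first $r$ supports that contain $l$, and remove $l$ from each. The results are independent uniform $(k-1)$-subsets of $[n]\setminus\{l\}$. The indicators of membership in their intersection are negatively associated [15]. The intersection is therefore empty with probability at most
$$\exp\Big(-(n-1)\Big(\frac{k-1}{n-1}\Big)^r\Big)\le e^{-(1-o(1))\sqrt n}.$$
Thus, with probability $1-o(1)$, no index is separated before it has been used more than $r$ times. In that case $N_r=N_1$. □

### A.6 Proof of Corollary 1 - thresholds for standard encoders

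*Proof.* It suffices to show that, with probability $1-o(1)$, the spark is $\omega(\log n)$ and $k^*/m$ tends to the stated constant. Theorem 1, applied with a smaller $\delta$, then gives both recovery and optimality. Any $m+1$ columns are dependent, so always $k^*\le(1+o(1))m$. Case 1 now follows from (1.1).

*Case 2.* A subspace of dimension $i$ contains at most $2^i$ sign vectors. So $s$ given columns are dependent with probability at most $2^{s-m}$. A union bound shows that the spark exceeds $\lfloor m/(2\log_2(2n))\rfloor=\omega(\log n)$ with probability at least $1-2^{-m/2}$. For $p=(1-\epsilon)m/n$, the same estimate and Chernoff's bound give $\mathbb E_{\mathbf A}\,\eta(p)\to0$. Hence $k^*\ge(1-\epsilon)m$ with probability $1-o(1)$.

*Case 3.* A minimal dependent set of size $s$ touches at most $t=\lfloor ds/2\rfloor$ rows. For $s\le m/d$, the expected number of such sets is at most
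$$\binom ns\binom mt\Big(\frac tm\Big)^{ds}\le\Big(C'\Big(\frac sm\Big)^{d/2-1}\Big)^s,$$
where $C'$ depends only on $d$ and $n/m$. For a small constant $c'>0$, the sum over $1\le s\le c'm$ is $o(1)$. The spark is thus linear in $m$.

Now let $p=cm/n$ with $c\le n/m$. The set $\mathrm{Ber}(p)$ selects $(c+o(1))m$ independently drawn columns, which we read as the left hand sides of an XORSAT system. Equations that are dependent over $\mathbb F_2$ are satisfiable for at most half of all right hand sides. So if $c<c_d$, the columns are independent over $\mathbb F_2$, and hence over $\mathbb Q$, with probability $1-o(1)$. If $c>c_d$, then with probability $1-o(1)$ the 2-core makes them dependent over every field. Thus $\mathbb E_{\mathbf A}\,\eta(p)$ tends to $0$ in the first case and to $1$ in the second, and $k^*/m\to c_d$ in probability. □
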